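# Minimax Rates for Network-linked Regression on Triangle, Cycle and Diamond Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chakraborty and Lunde gave sparsity conditions under which a regression on local subgraph frequencies admits root-$n$ inference. We study how far any estimator can relax such conditions. Our setting has a bounded graphon, bounded variables, a well-conditioned design, and average degree $\log^2 n\le\lambda_n=o(n)$.

For the triangle frequency, the minimax error for the projection parameter is of order $n^{-1/2}+\min(\lambda_n^{-1},n^{1/2}\lambda_n^{-3})$. For the diamond, which is two triangles sharing an edge, it is of order $n^{-1/2}+\min(\lambda_n^{-1},n^{1/2}\lambda_n^{-5/2})$. More generally, we find the rate up to constants for every connected motif whose blocks are edges, cycles or diamonds. The lower bounds hold for all connected motifs. In particular, root-$n$ estimation with a clique on four or more vertices requires degree of order at least $n^{2/5}$.

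## 1 Introduction

Regression models for network-linked data often describe a node by the small subgraphs to which it belongs. Degrees measure popularity, while triangles and denser motifs measure cohesion. In a sparse network, most nodes belong to no observed triangle, and it is unclear how much can be learned about the corresponding coefficient.

Li, Chakraborty and Lunde [1] formulate this problem under a sparse graphon model. Their target $\beta^*$ is the linear projection of the response on ordinary covariates and a latent subgraph frequency $Z$. They estimate $E(Z^2)$ by counting merged motifs, formed by gluing two copies of the motif at a vertex. Their Theorem 3.4 shows that the resulting bias-corrected estimator is root-$n$ normal when the average degree $\lambda_n$ is large enough.

We ask whether these degree conditions are necessary, and what accuracy is possible when they fail. Table 1 summarizes the answers.

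**Table 1.** Comparison with existing guarantees, under the assumptions of Section 2. The minimax error is of order $n^{-1/2}+\delta_n$.

| Motif | Condition in [1] | Root-$n$ threshold | $\delta_n$ |
|---|---|---|---|
| Cycle of length $g\ge4$ | $\lambda_n\gg n^{1/g}$ | $n^{1/g}$ | $\lambda_n^{-g/2}$ |
| Triangle | $\lambda_n\gg n^{1/3}$ | $n^{1/3}$ | $\min(\lambda_n^{-1},n^{1/2}\lambda_n^{-3})$ |
| Diamond | $\lambda_n\gg n^{5/7}$ | $n^{2/5}$ | $\min(\lambda_n^{-1},n^{1/2}\lambda_n^{-5/2})$ |
| Clique $K_r$, $r\ge4$ | $\lambda_n\gg n^{1-2/(2r-1)}$ | at least $n^{2/5}$ | at least the diamond rate |

The triangle row reflects a difficulty that comes from the regression itself. Counting estimates the global triangle density with error $n^{-1/2}+\lambda_n^{-3/2}$. The regression also requires $E(Z^2)$, which is the density of the *bowtie*, two triangles sharing a vertex. Below degree $n^{1/3}$, this is strictly harder to estimate.

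### 1.1 Related Work

Asymptotic theory for subgraph counts in sparse graphons goes back to Bickel, Chen and Levina [2], whose variance calculation we use. Li and Lunde [3] give further sufficient conditions for regression on network covariates when responses are autoregressive. Klusowski and Wu [4] prove minimax bounds for motif counts in a different problem, where a fixed graph is subsampled.

Lower bounds for latent space graphs commonly compare the model with an Erdős–Rényi graph. This is done for block models in [5, 6] and for geometric graphs in [7, 8, 9]. The term $\lambda_n^{-g/2}$ reflects the known contiguity of weak block models [5, 6], and we do not regard it as new. Our bowtie and diamond bounds instead compare two high-dimensional models with each other. We know of no earlier proof of these bounds.

Several tools are borrowed. Expansion in walks by repeated integration by parts comes from Brydges, Fröhlich and Spencer [10]. Complex products like those in our kernels appear in McLeish [11]. The passage from minimax bounds to a single bad distribution follows the approach of [12]. Our estimator truncates an expansion around a pilot estimate, as higher-order influence function methods do [13]. Klopp and Verzelen [14] obtained relative accuracy $\lambda_n^{-1/2}$ for such a pilot in cut norm; we use the operator norm bound of Lei and Rinaldo [15].

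### 1.2 Our Contribution and Organization

Our main contribution is the construction of pairs of graphons that no test can reliably distinguish, although their bowtie or diamond densities differ at the optimal order. We also give a matching estimator for the motifs described in the abstract.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Problem Setup

### 2.1 Model and Projection Parameter

**Assumption 1** (Sparse Graphon Regression). The triples $(Y_i,X_i,\xi_i)$, $i\le n$, are i.i.d., with $X_i\in\mathbb R^p$ and $X_{i,1}=1$. Given the triples, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho_nw(\xi_i,\xi_j)\wedge1$. The graphon $w$ is symmetric and nonnegative, with integral one. Moreover, $\rho_n\to0$ and $\lambda_n=n\rho_n\ge\log^2n$.

We observe $(Y,X,A)$, and often write $\rho,\lambda$ for $\rho_n,\lambda_n$. Latent positions may lie in any standard Borel space, since they can be generated from uniform variables.

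For a simple graph $\mathcal F$, let $Q(\mathcal F,w)=E\prod_{\{a,b\}\in\mathcal E(\mathcal F)}w(\xi_a,\xi_b)$. Fix a connected motif $\mathcal R$ with $r\ge2$ vertices and $s$ edges. As in [1], the network covariate is $Z_i=Z(\xi_i)$, where
$$
Z(x)=\frac1r\sum_{u=1}^rE\Big[\prod_{\{a,b\}\in\mathcal E(\mathcal R)}w(\xi_a,\xi_b)\Bigm|\xi_u=x\Big].
$$
With $L=(X,Z)$ and $\Lambda=E(LL^{\mathrm T})$, the target is $\beta^*=\Lambda^{-1}E(YL)$. Its last coordinate is $\beta^*_{\mathrm z}$.

Let $\mathcal R_{uv}$ consist of two copies of $\mathcal R$, with vertex $u$ of one identified with vertex $v$ of the other. Then
$$
E(Z)=Q(\mathcal R,w),\qquad E(Z^2)=r^{-2}\sum_{u,v}Q(\mathcal R_{uv},w).\tag{1}
$$

Let $\mathcal P$ be the class of models in which $|Y|$, $\|X\|$, $w$ and $\|\Lambda^{-1}\|$ are at most $C_0$. The constant $C_0$ is fixed and sufficiently large in terms of $\mathcal R$ and $p$.

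### 2.2 Motifs and Rates

The girth $g$ of $\mathcal R$ is the length of its shortest cycle. Its *blocks* are its bridges and its maximal 2-connected subgraphs. The *cycle rank* $\nu(S)$ of an edge set $S$ is its number of edges, minus its number of vertices, plus its number of components. Subgraphs need not be induced. Define
$$
\delta_n=\begin{cases}
0,&\mathcal R\text{ is a tree},\\
\lambda^{-g/2},&4\le g<\infty,\\
\min(\lambda^{-1},n^{1/2}\lambda^{-3}),&\mathcal R\text{ contains a triangle but no diamond},\\
\min(\lambda^{-1},n^{1/2}\lambda^{-5/2}),&\mathcal R\text{ contains a diamond}.
\end{cases}\tag{2}
$$

## 3 Main Results

Assumption 1 is in force throughout.

### 3.1 Lower Bounds for the Projection Parameter

Estimators in this subsection may use $\rho_n$ and unlimited computation.

**Theorem 3.1** (Minimax Lower Bound). *For every connected motif there is $c>0$ such that, for all large $n$,*
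$$
\inf_{\widehat\beta_{\mathrm z}}\sup_{P\in\mathcal P}\operatorname{pr}_P\big\{|\widehat\beta_{\mathrm z}-\beta_{\mathrm z}^*|\ge c(n^{-1/2}+\delta_n)\big\}\ge1/4.
$$

The limit theorems of [1] keep the model fixed as $n$ grows. The obstruction persists in that formulation.

**Theorem 3.2** (Lower Bound at a Fixed Model). *Suppose $n^{1/2}\delta_n\to\infty$. For every sequence of estimators and every positive sequence $a_n\to0$, there is one $P\in\mathcal P$, not depending on $n$, with*
$$
\limsup_n\operatorname{pr}_P\big(|\widehat\beta_{\mathrm z}-\beta_{\mathrm z}^*|\ge a_n\delta_n\big)\ge1/8.
$$

Both theorems rest on the next proposition. In the last three cases of (2), let the *template* $\mathcal T$ be the $g$-cycle, the bowtie and the diamond, respectively. Let $e_0$ be its number of edges, and let $\operatorname{emb}(\mathcal T,\mathcal F)$ count its injective homomorphisms into $\mathcal F$.

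**Proposition 3.3** (Indistinguishable Graphons with Separated Moments). *Fix a sufficiently small $\varepsilon>0$. There are numbers $\sigma_n\asymp\delta_n$, with constants depending on $\varepsilon$, for which the following holds. For all large $n$ and every $\tau\in(0,1/8]$, there are graphons $w^\pm$ with integral one and $|w^\pm-1|\le4\tau$ such that:*

*(a) For any fixed $b_{ij}\in[0,6]$, the two laws of $A$ with edge probabilities $\rho b_{ij}w^\pm(\xi_i,\xi_j)$ are within total variation distance $1/2$.*

*(b) For every fixed simple graph $\mathcal F$,*
$$
Q(\mathcal F,w^+)-Q(\mathcal F,w^-)=\tau^{e_0}\sigma_n\{\operatorname{emb}(\mathcal T,\mathcal F)+O(\varepsilon)\}+O(n^{-3}),
$$
*where the implied constants depend only on $\mathcal T$ and $\mathcal F$.*

Taking $b_{ij}=1$ also gives lower bounds for global subgraph densities. For example, no estimator of the $K_4$ density is uniformly root-$n$ consistent over bounded graphons when $\lambda=o(n^{2/5})$.

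### 3.2 Estimation with Truncated Subgraph Counts

Each entry of $\Lambda$ or $E(YL)$ involving $Z$ is an average of moments
$$
\mu=E\Big[y_1\prod_{\{a,b\}\in\mathcal E(\mathcal F)}w(\xi_a,\xi_b)\Big].
$$
Here $\mathcal F$ is a relabelling of $\mathcal R$ or $\mathcal R_{uv}$, and $y_i$ is $Y_i$ or a coordinate of $X_i$.

Split the node pairs using independent fair bits $M_{ij}=M_{ji}$, and put
$$
A'_{ij}=2M_{ij}A_{ij},\qquad A''_{ij}=2(1-M_{ij})A_{ij}.
$$
Let $\widehat\rho$ be the mean off-diagonal entry of $A'$. The pilot $\widehat\Theta$ minimizes $\|A'-\widehat\Theta\|_{\mathrm{op}}$ over symmetric matrices with entries in $[0,2C_0\widehat\rho]$.

For $S\subseteq\mathcal E(\mathcal F)$, let $T_S(B)$ be the average, over injections $\phi:\mathcal V(\mathcal F)\to[n]$, of
$$
y_{\phi(1)}\prod_{e\in S}B_{\phi(e)}\prod_{e\in\mathcal E(\mathcal F)\setminus S}\widehat\Theta_{\phi(e)}.
$$
Summing $T_S(A''-\widehat\Theta)$ over all $S$ gives the usual weighted count in $A''$. We keep only the terms of low cycle rank:
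$$
\widehat\mu^{(k)}=\widehat\rho^{\,-|\mathcal E(\mathcal F)|}\sum_{S:\,\nu(S)\le k}T_S(A''-\widehat\Theta).\tag{3}
$$

Put $b=5$ if $\mathcal R$ contains a diamond, and $b=6$ otherwise. Use $k=2$ when $g=3$ and $n\widehat\rho\ge n^{1/(b-2)}$, and $k=1$ in all other cases. Estimate the remaining entries by sample means and solve the normal equations. Call the result $\widehat\beta_{\mathrm{tr}}$, and set it to zero if it is undefined.

**Theorem 3.4** (Matching Upper Bound). *If every block of $\mathcal R$ is an edge, a cycle or a diamond, then, uniformly over $\mathcal P$,*
$$
\|\widehat\beta_{\mathrm{tr}}-\beta^*\|=O_P(n^{-1/2}+\delta_n).
$$

This includes every connected motif on at most four vertices except $K_4$.

**Corollary 3.5** (Thresholds for Root-$n$ Estimation). *Suppose $\mathcal R$ has a cycle. Let $\alpha=2/5$ if it contains a diamond, and $\alpha=1/g$ otherwise.*

*(a) If $\lambda=o(n^\alpha)$, no estimator of $\beta_{\mathrm z}^*$ is root-$n$ consistent at every fixed $P\in\mathcal P$.*

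*(b) If $\lambda\gtrsim n^\alpha$ and the block condition of Theorem 3.4 holds, then $\widehat\beta_{\mathrm{tr}}$ is uniformly root-$n$ consistent.*

Part (a) is Theorem 3.2 with $a_n=(n^{1/2}\delta_n)^{-1/2}$. Part (b) follows from Theorem 3.4 and (2).

**Remark 3.6.** For triangles, the estimator of [1] uses the full bowtie count. The variance calculation in Section S2 shows that it attains the minimax rate when $\lambda\ge n^{1/4}$, a wider range than its central limit theorem covers. If $\lambda=o(n^{1/6})$, the expected number of bowties is $O(\lambda^6/n)\to0$, so its estimate of $E(Z^2)$ is zero with probability tending to one. The truncated estimator still has error $O_P(1/\lambda)$.

## 4 Discussion

The exponents that [1] requires for cycles cannot be improved by any method. For the diamond, the exponent $5/7$ can be lowered to $2/5$ and no further. The triangle and the diamond have the same girth but different thresholds, so the way in which cycles overlap matters.

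We do not determine the rate for motifs with other blocks, such as $K_4$ or $K_{2,3}$. For these we prove only lower bounds. Degrees below $\log^2n$, and limit distributions below the root-$n$ threshold, are also not treated.

# Supplementary Material

Section S1 constructs the graphons and derives one expansion that proves both parts of Proposition 3.3. It then transfers the result to regression. Section S2 proves the upper bound.

## S1 Proofs for Section 3.1

### S1.1 Construction of the Graphons

The template is a union of $k_0$ cycles $\mathcal C_k$: either one $g$-cycle or two triangles. Let $m_0$ be the sum of their lengths, so $m_0=g$ or $6$. Mark one oriented edge in each cycle. In the bowtie, both marked edges leave the centre. In the diamond, the marked edge of $\mathcal C_1$ is not the shared edge.

Set $\eta=\varepsilon\lambda^{-1/2}$ and $K=\lceil10\log_2n\rceil$. For the cycle, the bowtie and the diamond, respectively, let
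$$
d=1,\qquad d=\lfloor\lambda\wedge n^{1/4}\rfloor,\qquad d=\lfloor\lambda\wedge(n\lambda)^{1/4}\rfloor.
$$
Then $d\eta^2\le\varepsilon^2$ and $d^{k_0}\eta^{m_0}\asymp\delta_n$. Until Section S1.4, constants $C$ and $O(\cdot)$ terms do not depend on $\varepsilon$, $\tau$ or $n$.

We define a path of models indexed by $t\in[0,1/2]$. The latent position of node $i$ has three independent parts:

- a uniform label $\ell_i\in\mathcal V(\mathcal T)$;
- independent vectors $x^k_{i,a}\sim N(0,I_2)$, for *channels* $k\le k_0$ and *layers* $a\le d$;
- a pair of angles $(\theta_i^1,\theta_i^2)$.

For the cycle and the diamond, the angles equal $(t,0)$. For the bowtie, they have density $q_t=1+t\cos\theta^1\cos\theta^2$ relative to the uniform law on the torus.

Call $e=\{i,j\}$ a *$k$-pair* if $\{\ell_i,\ell_j\}$ is an edge of $\mathcal C_k$. Let $R(\theta)$ be the planar rotation by $\theta$, and let $J=R(\pi/2)$. If $(\ell_i,\ell_j)$ is the marked edge of $\mathcal C_k$, put $O^k_{ij}=R(\theta_i^k)$ and $O^k_{ji}=R(-\theta_i^k)$. For other $k$-pairs, put $O_{ij}^k=I_2$. For each $k$-pair, with $\mathrm i=\sqrt{-1}$, define
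$$
h^k_{e,a}=\eta\,(x^k_{i,a})^{\mathrm T}O^k_{ij}x^k_{j,a},\qquad G_e^k=\prod_{a=1}^d(1+\mathrm ih^k_{e,a}).
$$
Let $u_e^k$ be $\operatorname{Im}G_e^k$ clipped to $[-2,2]$, and let $\chi_e^k=1\{|\operatorname{Im}G_e^k|>2\}$. The product form makes $\operatorname{Im}G_e^k$ affine in each $h^k_{e,a}$ while keeping clipping very rare.

Let $\Delta_e$ be the product of the $u_e^k$ over those $k$ for which $e$ is a $k$-pair. If there is no such $k$, let $\Delta_e=0$. The graphon is
$$
w_t=1+\tau\Delta.
$$
Clearly $|\Delta|\le4$. Negating all of a node's vectors in channel $k$ negates each incident $u_e^k$, so $w_t$ has integral one. The graphons $w^\pm$ will be $w_0$ and $w_{1/2}$, in a suitable order.

We omit channel superscripts when they are clear. A *slope* is a variable of the form $\eta\operatorname{Re}\prod_{a\in I}(1+\mathrm ih_{e,a})$ with $I\subseteq[d]$.

### S1.2 Lemmas for the Trail Expansion

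**Lemma S1** (Moment Bounds). *For small $\varepsilon$, conditionally on the labels and angles:*

*(a) $\operatorname{pr}(\chi_e=1)\le n^{-40}$.*

*(b) A product of $m\le2K$ slopes has $L^4$ norm at most $(2\eta)^m$.*

*(c) $\|u_e\|_2=O(\varepsilon)$, and $\|\kappa/\eta-1\|_2=O(\varepsilon)$ for every slope $\kappa$.*

*Proof.* The variable $h_{e,a}/\eta$ is standard Laplace. Hence, for integers $q\le4K$,
$$
E(1+h_{e,a}^2)^q=\sum_{j=0}^q\binom qj(2j)!\,\eta^{2j}.
$$
Successive terms have ratio at most $4q^2\eta^2$. Since $\lambda\ge\log^2n$, this is at most $1/2$ for small $\varepsilon$. The sum is therefore at most $1+4q\eta^2$, and
$$
E|G_e|^{2q}\le\exp(4q\varepsilon^2)\le2^q.
$$
Markov's inequality with $q=4K$ gives (a). A slope has modulus at most $\eta|G_e|$, so Hölder's inequality with $q=2m$ gives (b). Part (c) follows from
$$
E\Big|\prod_{a\in I}(1+\mathrm ih_{e,a})-1\Big|^2=(1+2\eta^2)^{|I|}-1=O(\varepsilon^2).\qquad\square
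$$

A *trail* $\gamma=(v_0,\dots,v_m)$ is a walk whose edges $e_1,\dots,e_m$ are distinct. Write $O_\gamma=O_{v_0v_1}\cdots O_{v_{m-1}v_m}$. Write $\partial_\gamma$ for differentiation in $u_{e_1},\dots,u_{e_m}$.

**Lemma S2** (Expansion in One Layer). *On a finite simple graph, let $x_v\sim N(0,I_2)$ be independent. Fix rotations $O_{vv'}=O_{v'v}^{\mathrm T}$ and real numbers $\alpha_e,\kappa_e$. For $e=\{v,v'\}$, let $u_e$ be $\alpha_e+\kappa_ex_v^{\mathrm T}O_{vv'}x_{v'}$ clipped to $[-2,2]$, with clipping indicator $\chi_e$.*

*Let $\Psi$ be a polynomial that is affine in each $u_e$. Fix a $2\times2$ matrix $H$ and an oriented edge $e_1=(v_0,v_1)$. Then*
$$
E\big[(1-\chi_{e_1})\,x_{v_0}^{\mathrm T}HO_{v_0v_1}x_{v_1}\,\partial_{e_1}\Psi\big]=\sum_\gamma\kappa_{e_2}\cdots\kappa_{e_m}E[f_\gamma\,\partial_\gamma\Psi].
$$
*The sum is over trails of length $1\le m\le K$ that begin with $e_1$. With $y_\gamma=x_{v_0}^{\mathrm T}HO_\gamma x_{v_m}$,*
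$$
f_\gamma=1\{v_m=v_0,\ m<K\}\operatorname{tr}(HO_\gamma)+1\{m=K\}y_\gamma-\chi_{e_m}y_\gamma.\tag{4}
$$

*Proof.* Gaussian integration by parts in $x_{v_m}$ gives
$$
E[y_\gamma\partial_\gamma\Psi]=1\{v_m=v_0\}\operatorname{tr}(HO_\gamma)E[\partial_\gamma\Psi]+\sum_v\kappa_{v_mv}E[(1-\chi_{v_mv})y_{\gamma v}\partial_{\gamma v}\Psi],
$$
where $\gamma v$ is $\gamma$ extended to $v$. This is valid because the integrands are locally Lipschitz, with polynomially bounded derivatives. The polynomial $\partial_\gamma\Psi$ does not involve the edges of $\gamma$, so only extensions that are trails contribute.

Start from the one-edge trail. At each step, separate the term containing $\chi_{e_m}$ and apply the identity to what remains. Stop at length $K$. $\square$

A *diagram* $\omega$ is a trail, or an ordered pair of trails, with lengths between $1$ and $K$ and connected union $S(\omega)$. Its total length is $m(\omega)$. Write $D_S$ for differentiation in the variables $\Delta_e$, $e\in S$.

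**Lemma S3** (Derivative along the Path). *Give the vertices of a finite simple graph $\Gamma$ independent latent positions. For any polynomial $\Phi$ that is affine in each $\Delta_e$, $e\in\mathcal E(\Gamma)$, and for almost every $t$,*
$$
\frac{d}{dt}E_t\Phi=\sum_\omega E_t\big[(c_\omega^{\mathrm{main}}+c_\omega^{\mathrm{long}}+c_\omega^{\mathrm{clip}})D_{S(\omega)}\Phi\big].\tag{5}
$$
*The coefficients are functions of the latent positions that do not depend on $\Phi$. Writing $S=S(\omega)$ and $m=m(\omega)$, they satisfy the following.*

*(a) The main and long coefficients have $L^2$ norm at most $Cd^{k_0}(4\eta)^m$. For the clip coefficients, the bound has an extra factor $n^{-5}$.*

*(b) A long coefficient vanishes unless $|S|\ge K$.*

*(c) A main coefficient vanishes unless $\nu(S)\ge k_0$, $|S|\ge e_0$ and $m\ge m_0$. For the diamond, it also vanishes unless $m\ge|S|+1$.*

*(d) The main terms with $m=m_0$ correspond to the embeddings of $\mathcal T$ in $\Gamma$. The coefficient of each is the product of the indicator that the labels match the embedding, a sum of $d^{k_0}$ products of $m_0$ slopes, and a factor $\varphi$. For the cycle, the bowtie and the diamond, respectively,*
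$$
\varphi=-2\sin t,\qquad\varphi=\frac{4\sin^2\theta^1\sin^2\theta^2}{q_t(\theta^1,\theta^2)},\qquad\varphi=-4\sin t,
$$
*where the angles are those of the bowtie's centre.*

*Proof.* Fix a channel and a layer $a$, and condition on all other latent variables. Then $\operatorname{Im}G_e$ has the form required in Lemma S2, with slope
$$
\kappa_{e,a}=\eta\operatorname{Re}\prod_{a'\ne a}(1+\mathrm ih_{e,a'}).
$$
If the labels of $e=(i,j)$ form the marked edge, then almost everywhere
$$
\frac{\partial u_e}{\partial\theta_i}=(1-\chi_e)\sum_a\kappa_{e,a}\,x_{i,a}^{\mathrm T}JO_{ij}x_{j,a}.\tag{6}
$$
For any pair in the channel, telescoping the product $G_e$ gives
$$
u_e=\chi_eu_e+(1-\chi_e)\sum_a\kappa'_{e,a}\,x_{i,a}^{\mathrm T}O_{ij}x_{j,a},\tag{7}
$$
where $\kappa'_{e,a}=\eta\operatorname{Re}\prod_{a'<a}(1+\mathrm ih_{e,a'})$. Neither $\kappa_{e,a}$ nor $\kappa'_{e,a}$ involves layer $a$. Thus Lemma S2 applies to each summand, with $H=J$ in (6) and $H=I_2$ in (7).

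The function $\Phi$ is Lipschitz in the angles, with integrable Lipschitz constants. This justifies the differentiations below and shows that $E_t\Phi$ is absolutely continuous in $t$.

We classify a term as *clip* if it contains a factor $\chi$. Otherwise it is *long* if it contains the second term of (4), and *main* if it contains only traces. This gives (b).

*Cycle.* Differentiate using (6) and apply Lemma S2. The labels along a closed trail $\gamma$ form a closed walk on $\mathcal C_1$. This walk crosses every edge of $\mathcal C_1$ the same net number of times, say $j$, and
$$
\operatorname{tr}(JO_\gamma)=-2\sin(jt).
$$
A nonzero main term therefore uses every edge type of $\mathcal C_1$. If its length is $g$, it goes around once in the marked direction. This proves (c) and (d).

*Bowtie.* Differentiate the density of the angles, then integrate by parts once in each angle. This yields
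$$
\frac d{dt}E_t\Phi=\sum_iE_t\Big[\frac{\sin\theta_i^1\sin\theta_i^2}{q_t(\theta^1_i,\theta^2_i)}\,\frac{\partial^2\Phi}{\partial\theta_i^1\partial\theta_i^2}\Big].
$$
Insert (6) for both channels. Apply Lemma S2 first in channel 1 and then in channel 2. The second application is valid because the coefficients from the first do not involve the vectors of channel 2.

A main term consists of two closed trails through $i$. They are edge-disjoint, since no pair belongs to both channels. Thus $\nu(S)\ge2$ and $|S|\ge6$. When $m=6$, the trails are triangles with traces $-2\sin\theta_i^1$ and $-2\sin\theta_i^2$. This proves (c) and (d).

*Diamond.* Expand in channel 1 as for the cycle, and leave the long and clip terms as they are. A closed trail $\gamma$ with nonzero trace uses a pair whose labels form the shared edge. Let $e$ be the first such pair, oriented as in $\gamma$. Since $\Delta_e=u_e^1u_e^2$,
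$$
\partial^{(1)}_\gamma\Phi=u_e^2\;\partial_e^{(2)}\partial_\gamma^{(1)}\Phi,
$$
where all superscripts denote channels. Substitute (7) for $u_e^2$. Its first summand produces a clip term. To the others, apply Lemma S2 in channel 2 with $\Psi=\partial_\gamma^{(1)}\Phi$.

A main term now consists of two closed trails sharing $e$, so $m\ge|S|+1$. Their edge sets differ, because the first edge of $\gamma$ is not a 2-pair. They are therefore independent in the binary cycle space, which gives $\nu(S)\ge2$ and hence $|S|\ge5$. When $m=6$, they are triangles forming a diamond, with traces $-2\sin t$ and $2$. This proves (c) and (d).

*Size of the coefficients.* In every case, the channel derivatives of $\Phi$ equal $D_S\Phi$ times at most $m$ factors $u_e^k$, each bounded by $2$. No such factor remains in the terms of (d).

Apart from these factors and a weight bounded by $2$, each term contains $m$ slopes and one or two factors from (4). The product of the latter has bounded $L^8$ norm, and $\|\chi_e\|_8\le n^{-5}$. Hölder's inequality, Lemma S1 and summation over at most $d^{k_0}$ choices of layers prove (a). $\square$

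**Lemma S4** (Counting Diagrams). *Let $\Gamma$ be the complete graph on $[n]$. Suppose $\|c_\omega\|_2\le B(4\eta)^{|S(\omega)|}$. Suppose also that $c_\omega=0$ unless $|S(\omega)|\ge e_*$ and $\nu(S(\omega))\ge\nu_0$, where $\nu_0\le2$. For $\varepsilon\le1/32$ and large $n$,*
$$
\Big(\sum_S\rho^{|S|}\Big\|\sum_{\omega:S(\omega)=S}c_\omega\Big\|_2^2\Big)^{1/2}\le CBn^{(1-\nu_0)/2}(16\varepsilon)^{e_*}.
$$

*Proof.* Consider a connected $S$ with $e\le2K$ edges and cycle rank $\nu$. Choosing a spanning tree and then the remaining edges shows that there are at most $(4n)^{e+1-\nu}(2e)^{2\nu}$ such sets.

If $S$ supports a diagram, it has at most four leaves. Since $\sum_v(\deg v-2)=2\nu-2$, the degrees exceeding two sum to at most $6\nu+6$. A trail in $S$ is determined by its first oriented edge, its length, and its choices on leaving vertices of degree exceeding two. There are thus at most $2e^{6\nu+8}$ trails in $S$, and at most $(2e)^{12\nu+16}$ diagrams.

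Since $n\rho\eta^2=\varepsilon^2$, the square of the left side is at most
$$
4B^2\sum_{e=e_*}^{2K}\sum_{\nu\ge\nu_0}n^{1-\nu}(64\varepsilon^2)^e(2e)^{26\nu+32}.
$$
For large $n$ we have $(4K)^{26}\le n/2$, so the inner sum is at most twice its first term. Finally, $(2e)^{84}\le C4^e$, and the remaining series is geometric. $\square$

### S1.3 Proof of Proposition 3.3

*Part (a).* Put $p_e=\rho b_e(1+\tau\Delta_e)$. For a fixed adjacency matrix $A$, the conditional likelihood
$$
\mathcal L(A)=\prod_ep_e^{A_e}(1-p_e)^{1-A_e}
$$
is affine in each $\Delta_e$. Pairs with $b_e=0$ contribute no derivatives and may be ignored. For the others,
$$
\frac{D_S\mathcal L}{\mathcal L}=\prod_{e\in S}\frac{\rho b_e\tau(A_e-p_e)}{p_e(1-p_e)}.
$$
Given the latent positions, these factors are independent and centred, with variances at most $4\rho b_e\tau^2\le\rho$. Products over distinct sets $S$ are therefore orthogonal. For any functions $c_S$ of the latent positions, the Cauchy–Schwarz inequality gives
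$$
\sum_A\Big|E_t\sum_Sc_SD_S\mathcal L(A)\Big|\le E_t\sum_A\mathcal L(A)\Big|\sum_Sc_S\frac{D_S\mathcal L}{\mathcal L}\Big|\le\Big(\sum_S\rho^{|S|}\|c_S\|_2^2\Big)^{1/2}.
$$

Apply this inequality and Lemma S4 to each of the three parts of (5), with $\Phi=\mathcal L(A)$. Since $d\le n$, the long terms contribute $O(n^{5/2}2^{-K})=o(1)$, and the clip terms contribute $O(n^{-5/2})$. For the main terms, take $e_*=1$ and use Lemma S3(c):

| Template | $B$ | $\nu_0$ | Bound |
|---|---|---|---|
| Cycle | $C$ | $1$ | $C\varepsilon$ |
| Bowtie | $Cd^2$ | $2$ | $C\varepsilon d^2n^{-1/2}$ |
| Diamond | $Cd^2\eta$ | $2$ | $C\varepsilon d^2(n\lambda)^{-1/2}$ |

By the choice of $d$, each bound is at most $C\varepsilon$. Hence, uniformly in $t$,
$$
\sum_A\Big|\frac d{dt}E_t\mathcal L(A)\Big|\le C\varepsilon+o(1).
$$
Integrating over $[0,1/2]$ proves (a) for small $\varepsilon$.

*Part (b).* Apply (5) with $\Gamma=\mathcal F$ and $\Phi=\prod_e(1+\tau\Delta_e)$. Then
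$$
D_S\Phi=\tau^{|S|}\prod_{e\notin S}(1+\tau\Delta_e).
$$
There are boundedly many diagrams, and none is long when $n$ is large. The clip terms total $O(n^{-3})$. By Lemma S3(a) and (c), the main terms with $m>m_0$ total $O(\tau^{e_0}d^{k_0}\eta^{m_0+1})$.

Consider a term with $m=m_0$, and condition on the labels and angles. By Lemma S1, every slope divided by $\eta$, and every factor $1+\tau\Delta_e$, is within $O(\varepsilon)$ of one in $L^2$. Products of these factors have bounded $L^2$ norms. By telescoping, their full product has expectation $1+O(\varepsilon)$. Writing $v_{\mathcal T}=|\mathcal V(\mathcal T)|$, we obtain
$$
\frac d{dt}Q(\mathcal F,w_t)=\tau^{e_0}d^{k_0}\eta^{m_0}\big\{v_{\mathcal T}^{-v_{\mathcal T}}\operatorname{emb}(\mathcal T,\mathcal F)E_t\varphi+O(\varepsilon)\big\}+O(n^{-3}).
$$
Here $E_t\varphi$ equals $-2\sin t$, $1$ or $-4\sin t$, so its integral over $[0,1/2]$ is a nonzero constant. Integrating, and ordering the endpoints so that the leading term is positive, proves (b). $\square$

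### S1.4 Proofs of Theorems 3.1 and 3.2

Write $w\otimes w'$ for the product of two graphons with independent latent positions. The density $Q(\mathcal F,\cdot)$ is multiplicative under this operation.

Let $\zeta$ be a fair bit, and define the two-group graphon $w_\pi(\zeta,\zeta')=\pi_\zeta1\{\zeta=\zeta'\}$. We use two choices of $\pi=(\pi_0,\pi_1)$, namely $(1,3)$ and $(3/2,5/2)$. Both give integral one. Put $Y=\zeta$, and let the nonconstant coordinates of $X$ be independent random signs.

**Lemma S5** (Separation of the Regression Coefficients). *Fix $\varepsilon$ small enough in terms of $\mathcal R$. Let $w_*$ be any graphon with integral one and values in $[1/2,2]$. Suppose $n$ is large and $\tau^{e_0}\delta_n\ge n^{-2}$.*

*For each choice of $\pi$, the two models with graphons $w_\pi\otimes w_*\otimes w^\pm$ belong to $\mathcal P$, and their data laws are within total variation distance $1/2$. For at least one choice, their values of $\beta_{\mathrm z}^*$ differ by at least $c\tau^{e_0}\delta_n$, where $c>0$ does not depend on $n$, $\tau$ or $w_*$.*

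*Proof.* Condition on $X$, the bits $\zeta_i$ and the latent positions of $w_*$. Proposition 3.3(a) then gives the total variation bound.

Let $\mu_1,\mu_2$ be the two moments in (1) for $w_*\otimes w^\pm$. They lie in a fixed compact subset of $(0,\infty)$.

In the cycle and diamond cases, $\mathcal R$ contains $\mathcal T$. In the bowtie case, $\mathcal R_{uu}$ contains $\mathcal T$ whenever $u$ lies on a triangle. All the factors $Q(\mathcal F,w_*)$ are bounded above and below. By Proposition 3.3(b), at least one of $\mu_1,\mu_2$ therefore differs between the two signs by at least $c\tau^{e_0}\delta_n$.

Since $\mathcal R$ is connected, the factor $w_\pi$ multiplies the local frequency by $z_\zeta=2^{1-r}\pi_\zeta^s$. Thus
$$
\operatorname{cov}(Y,Z)=\tfrac14(z_1-z_0)\mu_1,\qquad\operatorname{var}(Z)=E(z_\zeta^2)\mu_2-(Ez_\zeta)^2\mu_1^2\ge\operatorname{var}(z_\zeta)\mu_1^2.
$$
So the models belong to $\mathcal P$, and $\beta_{\mathrm z}^*$ is bounded above and away from zero. Moreover,
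$$
\frac1{\beta_{\mathrm z}^*}=\frac{4E(z_\zeta^2)}{z_1-z_0}\Big(\frac{\mu_2}{\mu_1}-\frac{(Ez_\zeta)^2}{E(z_\zeta^2)}\,\mu_1\Big).
$$
The ratio $(Ez_\zeta)^2/E(z_\zeta^2)$ is strictly decreasing in $z_1/z_0>1$, so it differs between the two choices of $\pi$. The two resulting coefficients therefore determine $(\mu_1,\mu_2)$ through a Lipschitz map. At least one of them must inherit the separation. $\square$

We use the standard two-point bound. If two laws are within total variation distance $1/2$ and their parameters differ by at least $2\delta$, then the average probability of an error of at least $\delta$ is at least $1/4$.

*Proof of Theorem 3.1.* If $\delta_n\ge n^{-1/2}$, apply Lemma S5 with $w_*=1$ and $\tau=1/8$.

Otherwise take $w=w_\pi$, and let $Y$ be Bernoulli with mean $1/2+h\zeta$, for $h\in\{0,n^{-1/2}/4\}$. The coefficient is $h/(z_1-z_0)$. The Kullback–Leibler divergence is at most $1/4$, so Pinsker's inequality and the two-point bound finish the proof. $\square$

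*Proof of Theorem 3.2.* Choose $\tau_n\to0$ with $\tau_n\ge1/\log n$ and $\tau_n^{e_0}/a_n\to\infty$. Take large integers $n_1<n_2<\cdots$ with $\sum_j4\tau_{n_j}\le1/2$. Let $w_j^\pm$ be the graphons of Proposition 3.3 for $n_j$ and $\tau_{n_j}$.

Choose $\pi$ and signs $s_1,s_2,\dots$ independently and uniformly, and consider the graphon
$$
w_\pi\otimes\bigotimes_{j\ge1}w_j^{s_j}.
$$
The infinite product converges uniformly. Any subproduct of the $w_j^{s_j}$ has integral one and values in $[1/2,2]$.

Fix $j$ and all signs other than $s_j$. Lemma S5 applies at sample size $n_j$, with $w_*$ equal to the product of the other factors. With probability at least $1/2$, the chosen $\pi$ separates the coefficients. For large $j$, the probability of an error of at least $a_{n_j}\delta_{n_j}$, averaged over $\pi$ and all signs, is therefore at least $1/8$.

By the reverse Fatou lemma, the average of the limit superior of these probabilities is at least $1/8$. Some fixed choice of $\pi$ and the signs attains this bound. $\square$

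## S2 Proofs for Section 3.2

**Lemma S6** (Size of the Omitted Terms). *Let $\mathcal F$ be connected with girth $g$, and suppose its blocks are edges, cycles or diamonds. On a probability space, place bounded weights on its vertices and bounded symmetric kernels on its edges. Suppose the edges in $S$ carry a kernel $\Xi$ whose $L^2$ operator norm is at most $\varsigma\le1$.*

*The integral of the product of all weights and kernels is $O(\varsigma^{2(g-2)})$ if $\nu(S)\ge2$, and $O(\varsigma^3)$ if $\nu(S)\ge3$.*

*Proof.* First consider a single block with arbitrary bounded vertex weights.

Suppose the block is an $l$-cycle contained in $S$, and fix one vertex. Its two incident edges become bounded functions, and the other $l-2$ edges act as operators. The integral is $O(\varsigma^{l-2})$, uniformly in the fixed vertex.

Now take a diamond with shared edge $\{a,b\}$, and call the other two vertices its tips. Integrating out a tip with weight $f$ and both edges in $S$ produces
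$$
F(x_a,x_b)=\int\Xi(x_a,x)f(x)\Xi(x,x_b)\,dx.
$$
With either argument fixed, $F$ has $L^2$ norm $O(\varsigma)$ in the other. This has two consequences.

1. If the whole diamond lies in $S$ and no vertex is fixed, integrate out both tips. The Cauchy–Schwarz inequality gives $O(\varsigma^2)$.
2. If the diamond contains a cycle of $S$ and one vertex is fixed, the integral is uniformly $O(\varsigma)$. When the cycle has a tip that is not fixed, integrate that tip out and use the bound on $F$. Otherwise the cycle is a triangle whose tip is fixed. Then fix the other tip too, and apply the operator bound to $\{a,b\}$.

To combine the blocks, root the block tree at a diamond contained in $S$ if there is one, and anywhere otherwise. Integrate from the leaves inward. Each block becomes a weight on its parent cut vertex, so the bounds multiply.

Cycle rank is additive over blocks. If no diamond lies in $S$, then $\nu(S)$ distinct blocks each contribute $O(\varsigma^{g-2})$. Otherwise $g=3$ and the root contributes $O(\varsigma^2)$. If in addition $\nu(S)\ge3$, another block contributes $O(\varsigma)$. $\square$

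*Proof of Theorem 3.4.* All bounds below are uniform over $\mathcal P$. Each $\mathcal R_{uv}$ has the same block types and girth as $\mathcal R$.

*Pilot.* Put $\Theta_{ij}=\rho w(\xi_i,\xi_j)1\{i\ne j\}$ and $\Theta''_{ij}=2(1-M_{ij})\Theta_{ij}$. The ratio $\widehat\rho/\rho$ has mean one and variance $O(1/n)$.

We use Theorem 5.2 of [15], which implies the following. If a graph has independent edges with probabilities at most $D/n$, where $D\ge\log n$, then its adjacency matrix is within $C\sqrt D$ of its mean in operator norm, with probability at least $1-1/n$.

Apply this given the triples, and again given both the triples and $M$. It shows that $A'-\Theta$, $A''-\Theta$ and $A''-\Theta''$ all have norm at most $C\sqrt\lambda$, with probability tending to one. When $\rho/2\le\widehat\rho\le2\rho$, the matrix $\Theta$ is feasible for the pilot problem, so
$$
\|\widehat\Theta-\Theta\|_{\mathrm{op}}\le2\|A'-\Theta\|_{\mathrm{op}}.
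$$
Consequently, with probability tending to one, $\widehat\Theta/\rho$ and $\Xi=(\Theta''-\widehat\Theta)/\rho$ have bounded entries, and
$$
n^{-1}\|\Xi\|_{\mathrm{op}}\le C\lambda^{-1/2}.\tag{8}
$$
This last event is determined by the triples, $M$ and $A'$. Condition on these variables and work on that event. The entries of $A''$ above the diagonal are then independent, with means $\Theta''_{ij}$ and variances $O(\rho)$. We first analyse (3) with $\rho$ in its prefactor.

*Noise.* Substitute $A''-\widehat\Theta=(A''-\Theta'')+\rho\Xi$ and expand. Each random term has the centred matrix on a nonempty edge set $S'$ with $\nu(S')\le k$. Two injections contribute to its variance only if they map $S'$ to the same edge set. Its variance is thus at most
$$
Cn^{-|\mathcal V(S')|}\rho^{-|S'|}\le Cn^{\nu(S')-1}\lambda^{-|S'|}.
$$
For $\nu(S')=0,1,2$, this is $O(n^{-1})$, $O(\lambda^{-g})$ and $O(n\lambda^{-b})$, respectively. The last bound holds because cycle rank two requires at least five edges, with equality only for the diamond.

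*Bias.* Without truncation, the conditional mean would be the weighted count in $\Theta''/\rho$. Unconditionally, this count has mean $\mu$. Its variance is $O(1/n)$, because its summands are bounded and are independent when their vertex sets are disjoint.

Truncation removes the terms with $\Xi$ on a set $S$ with $\nu(S)>k$. Averaging over all maps instead of injections changes each of them by $O(1/n)$. By (8) and Lemma S6, they total $O(n^{-1}+\lambda^{-(g-2)})$ for $k=1$, and $O(n^{-1}+\lambda^{-3/2})$ for $k=2$.

*Conclusion.* For trees, nothing is omitted and the error is $O_P(n^{-1/2})$. Otherwise the errors are
$$
O_P\big(n^{-1/2}+\lambda^{-g/2}+\lambda^{-(g-2)}\big)\qquad(k=1),
$$
$$
O_P\big(n^{-1/2}+\lambda^{-3/2}+n^{1/2}\lambda^{-b/2}\big)\qquad(k=2,\ g=3).
$$
For $g\ge4$, we have $g-2\ge g/2$. For $g=3$, we have $2\lambda^{-3/2}\le n^{-1/2}+n^{1/2}\lambda^{-3}$, and the two bounds are of the same order at $\lambda=n^{1/(b-2)}$. Since $\widehat\rho/\rho\to1$ in probability, our rule selects the smaller bound up to a constant.

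Replacing $\rho$ by $\widehat\rho$ in the prefactor adds $O_P(n^{-1/2})$. Every entry of the normal equations thus has error $O_P(n^{-1/2}+\delta_n)$. This rate tends to zero and $\|\Lambda^{-1}\|\le C_0$, so the solution has the same rate. $\square$
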